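\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[round]{natbib}
\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{corollary}
\declaretheorem{lemma}
\declaretheorem[style=definition]{assumption}
\declaretheorem[style=definition]{definition}
\declaretheorem[style=definition]{example}
\setlist[enumerate]{label={\normalfont(\roman*)}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\oV}{\widetilde V}
\newcommand{\VM}{V_{\mathrm M}}
\newcommand{\VS}{V_{\mathrm S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\title{On Combining the Guarantee of Model Predictive Control\\ With the Accuracy of Stochastic Dynamic Programming}
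\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the cost-to-go is concave in the noise, model predictive control (MPC) solves a mean-constrained distributionally robust problem, and if the mean is known its predicted cost bounds its true cost. This bound does not improve with data. Sample-based stochastic dynamic programming (SDP) converges to the optimum but gives no such bound. We show that one finitely supported model of the noise can do both. We first characterize the ambiguity sets for which the robust problem reduces to a nominal one. From $N$ samples in $\RR^m$ and the mean, we then construct a model that lies below the true distribution in the convex order with high probability, with no assumption on the tails. Its predicted cost is a valid bound for all concave problems at once and is never weaker than the MPC bound. For Lipschitz problems and finite variance, the bound and the policy converge to the optimum at the rate $N^{-\min\{1/2,2/m\}}$ up to logarithms, and no policy rule has a better worst-case rate. If the mean is estimated, the guarantee acquires the same error term as that of MPC. We also show that SDP lacks this guarantee.
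\end{abstract}

\noindent\textit{Key words:} model predictive control, stochastic dynamic programming, distributionally robust optimization, convex order.

\section{Introduction}
A planner who faces a long sequence of random outcomes usually knows their distribution only through $N$ samples, and must turn these into a model of the noise before optimizing. Two choices are standard. Sample-based stochastic dynamic programming (SDP) takes the empirical distribution. Model predictive control (MPC), in its simplest form, takes a point mass at the mean.

\citet{KPA} gave the second choice a robust meaning. Suppose that costs are bounded and that the MPC Bellman operator preserves concavity in the noise. Their Theorem~1 says that MPC then solves the distributionally robust optimization (DRO) problem for every ambiguity set that fixes the mean and contains the point mass at that mean. Their Theorem~2 deduces that, if the true mean is known, the MPC policy costs no more than MPC predicts. Nothing is assumed about the tails of the noise, and there is no radius to tune. On the other hand, MPC ignores the spread of the samples, so both its bound and its policy can stay far from optimal however large $N$ is. SDP converges, but may disappoint at any finite $N$. This leads us to ask:
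\begin{center}
\emph{Can one model of the noise have both the guarantee of MPC and the accuracy of SDP?}
\end{center}

We show that it can. The point mass works because it lies below every distribution with the same mean in the convex order. We construct from the samples a much more informative distribution $\GG_N$ that, with high probability, still lies below the true one. Solving an ordinary dynamic program with $\GG_N$ then solves a DRO problem over a subset of the mean-constrained set, and
\[
\text{optimal cost}\;\le\;\text{true cost of the $\GG_N$ policy}\;\le\;\text{$\GG_N$ prediction}\;\le\;\text{MPC prediction}.
\]
For Lipschitz problems and finite variance, the first three terms approach each other at the best possible rate, up to logarithms. If the sample mean replaces the true mean, the middle inequality is off by at most a multiple of the error in the mean.

Tightening Jensen's bound through the convex order is a classical idea when the distribution is known. One partitions the support and uses the exact probability and conditional mean of each cell; see \citet[Section~6.1]{KSW} and, for multistage problems, \citet{MP}. The dependence of value functions on stochastic orders and probability metrics is studied by \citet{Mul}. The difficulty here is statistical: an arbitrarily small perturbation can destroy the convex order \citep{KKRW}. \citet{ACJ} restore the order between two empirical distributions by projection, and \citet{KKRW} use the projection to test for it, but neither produces a distribution below the unknown one. \citet{WBVS} replace samples by cluster centroids and obtain guarantees by adding a Wasserstein ball. Such balls also give guarantees in control \citep{Yang}, but to contain the true distribution their radius must in general be of order $N^{-1/m}$ when $m\ge3$. Our model needs no ball, and its error is of order $N^{-2/m}$ for $m\ge4$, up to logarithms.

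Section~\ref{s:soc} sets up the control problem. In Section~\ref{s:dro} we determine when a robust problem reduces to a nominal one, and we introduce $\GG_N$. Section~\ref{s:oos} contains the resulting performance guarantee. In Section~\ref{s:contract} a contract selection problem shows that the rate is optimal and that SDP lacks the guarantee. Section~\ref{s:disc} discusses limitations. The proofs are in the appendices.

\section{Stochastic Optimal Control}\label{s:soc}
We write $|\cdot|$ for the Euclidean norm, $\BB$ for the closed unit ball of $\RR^m$, $\delta_\xi$ for a point mass, and $\QQ f$ for the expectation of $f$ under $\QQ$. The letters $C$ and $c$ denote positive constants that depend only on $m$ and may change from line to line.

As in \citet{KPA}, the state lies in $\cX\subset\RR^n$ and the noise in $\Xi\subset\RR^m$. At stage $t$ the controller sees $x^t$ and $\xi^t$ and measurably selects the next state, in order to
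\begin{equation}\tag{SOC}\label{soc}
\text{minimize}\quad \EE\Bigl[\,\sum_{t=1}^\infty\beta^{t-1}\varphi(x^t,x^{t+1},\xi^t)\Bigr]\quad\text{subject to}\quad x^{t+1}\in\cY(x^t,\xi^t),
\end{equation}
where $\beta\in(0,1)$. The following assumption is in force throughout. It allows unbounded costs.

\begin{assumption}\label{a}
\hfill
\begin{enumerate}
\item $\cX$ and $\Xi$ are closed and convex, and $\cY$ is continuous with nonempty compact values.
\item $\xi^1,\xi^2,\dots$ are independent with distribution $\PP$, which has a finite mean $\mu$.
\item $\varphi$ is continuous, and $|\varphi(x,y,\xi)|\le l(\xi)$ for a continuous function $l$ with $\PP l<\infty$.
\end{enumerate}
\end{assumption}

A \emph{model} is a distribution $\GG$ on $\Xi$ with finite mean and $\GG l<\infty$. An \emph{ambiguity set} is a nonempty set $\cP$ of models with $\sup_{\QQ\in\cP}\QQ l<\infty$. The conditions on $l$ are vacuous for bounded costs. Define
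\[
B_\cP V(x)=\sup_{\QQ\in\cP}\EE_\QQ\Bigl[\inf_{y\in\cY(x,\xi)}\bigl\{\varphi(x,y,\xi)+\beta V(y)\bigr\}\Bigr].
\]
By Berge's theorem and Fatou's lemma, $B_\cP$ maps the bounded lower semicontinuous functions to themselves. It is monotone and satisfies $B_\cP(V+a)=B_\cP V+\beta a$ for constants $a$, so it is a contraction in the sup norm. Let $V_\cP$ be its fixed point and $v_\cP(x,\xi)$ the inner infimum at $V=V_\cP$. Then $v_\cP$ solves the DRO functional equation
\begin{equation}\label{dro}
v_\cP(x,\xi)=\inf_{y\in\cY(x,\xi)}\Bigl\{\varphi(x,y,\xi)+\beta\sup_{\QQ\in\cP}\QQ\,v_\cP(y,\cdot)\Bigr\}.
\end{equation}
When $\cP=\{\GG\}$ we write $V_\GG$ and $v_\GG$. These are continuous, and \eqref{dro} has a Borel minimizer $y_\GG$. We call $V_\GG(x)$ the \emph{predicted cost}. The \emph{out-of-sample cost} $\oV_\GG(x)$ is the objective of \eqref{soc} under the policy $y_\GG$ when $x^1=x$. The optimal cost is $V_\PP(x)$.

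\begin{definition}
The problem is \emph{concave} if $v_\GG(x,\cdot)$ is concave for every $x$ and every finitely supported model $\GG$. It is \emph{$L$-concave} if these functions are also $L$-Lipschitz.
\end{definition}

If $\cY$ does not depend on $\xi$ and $\varphi$ is concave in $\xi$, as in \citet[Proposition~1]{KPA}, then $v_\GG(x,\cdot)$ is an infimum of concave functions and the problem is concave. If $\varphi$ is also $L$-Lipschitz in $\xi$, the problem is $L$-concave. No convexity in the state is required.

\subsection{Data-Driven Models}
Let $\xi_1,\dots,\xi_N$ be independent samples from $\PP$, independent of the future noise, with empirical distribution $\PP_N$ and mean $\mu_N$. SDP uses the model $\PP_N$, and we write $\VS$ and $\oV_{\mathrm S}$ for its costs. MPC with forecast $\nu$ uses the model $\delta_\nu$, and we write $\VM=v_{\delta_\nu}(\cdot,\nu)$ for its predicted cost.

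To compare models, let $\cF$ be the set of convex $1$-Lipschitz functions on $\RR^m$, and for distributions with finite means put
\[
\Delta(\GG,\QQ)=\sup_{f\in\cF}\,(\GG f-\QQ f).
\]
This quantity is convex in each argument and satisfies the triangle inequality. It vanishes exactly when $\GG$ is below $\QQ$ in the \emph{convex order}, written $\GG\preceq\QQ$. Linear functions show that $\Delta(\GG,\QQ)$ is at least the distance between the two means. Jensen's inequality gives equality when $\GG$ is a point mass.

\section{Connections With Distributionally Robust Optimization}\label{s:dro}
For a model $\GG$ and an ambiguity set $\cP$, define the nonnegative numbers
\[
d^+=\sup_{\QQ\in\cP}\Delta(\GG,\QQ),\qquad d^-=\sup_{f\in\cF}\Bigl(\inf_{\QQ\in\cP}\QQ f-\GG f\Bigr).
\]
They measure exactly how far the robust problem can be from the nominal one.

\begin{restatable}{theorem}{ThmOne}\label{t1}
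Suppose that $v_\GG(x,\cdot)$ is concave for every $x\in\cX$.
\begin{enumerate}
\item If $\GG\in\cP$ and $\GG\preceq\QQ$ for all $\QQ\in\cP$, then $v_\cP=v_\GG$.
\item If every $v_\GG(x,\cdot)$ is $L$-Lipschitz, then $-Ld^-\le(1-\beta)(V_\cP-V_\GG)\le Ld^+$.
\item Fix $\GG$ and $\cP$ with $\sup_{\QQ\in\cP}\QQ|\xi|<\infty$. Over the problems in {\normalfont(ii)}, neither bound can be improved. Moreover, $v_\cP=v_\GG$ for all these problems if and only if $\GG\preceq\QQ$ for all $\QQ\in\cP$ and $\GG$ lies in the closure of $\cP$ in the $1$-Wasserstein distance.
\end{enumerate}
\end{restatable}

Part (i) with $\GG=\delta_{\mu_N}$ contains Theorem~1 of \citet{KPA}. Parts (i) and (ii) are comparison arguments in the manner of \citet{Mul}. For a point mass $\delta_\nu$, part (iii) says that MPC solves the robust problem exactly when all members of $\cP$ have mean $\nu$ and $\inf_{\QQ\in\cP}\QQ|\xi-\nu|=0$. The point mass itself need not belong to $\cP$.

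\begin{example}
Let $\Xi=\RR_+$ and let $\cP$ consist of the distributions with mean $\nu>0$ and variance exactly $\sigma^2>0$. For large $k$ it contains the distribution with mass $1/(1+k^2)$ at $\nu+\sigma k$ and the rest at $\nu-\sigma/k$. Its mean absolute deviation $2\sigma k/(1+k^2)$ tends to zero. Hence MPC solves the mean--variance robust version of every $L$-concave problem.
\end{example}

By Theorem~\ref{t1}, every model $\GG$ is robust against the distributions above it. The larger $\GG$ is, the smaller this ambiguity set becomes. We would like $\GG$ to be close to $\PP$ while the set still contains $\PP$. The next theorem provides such a model. From now on
\[
N\ge3,\qquad 0<\eta\le1/N,\qquad\Lambda=\log(1/\eta),\qquad r=\min\{1/2,\,2/m\}.
\]

\begin{restatable}{theorem}{ThmTwo}\label{t2}
There is a Borel rule, depending only on $m$, $N$ and $\eta$, that maps samples $\xi_1,\dots,\xi_N$ and a forecast $\nu\in\RR^m$ to a finitely supported distribution $\GG_N$ on $\RR^m$ with mean $\nu$ and the following properties.
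\begin{enumerate}
\item For all samples, with $\sigma_N^2=\PP_N|\xi-\nu|^2$,
\[
\Delta(\GG_N,\PP_N)=|\nu-\mu_N|,\qquad\Delta(\PP_N,\GG_N)\le|\nu-\mu_N|+C\sigma_N\Lambda^cN^{-r}.
\]
\item For every $\PP$ with a finite mean $\mu$, with probability at least $1-\eta$,
\[
\Delta(\GG_N,\PP)=|\nu-\mu|\quad\text{for all }\nu.
\]
In particular, $\GG_N\preceq\PP$ on this event when $\nu=\mu$.
\end{enumerate}
\end{restatable}

The construction merges samples into barycentres over a tree of cells. The sampling error of a cell is absorbed by passing a small share of its mass to the parent cell, since merging at the coarser level creates slack in Jensen's inequality. A cell with $n$ samples has to pass on only about $\sqrt n$ of them. For a single convex function there is a tree that makes the resulting loss small, and a mixture of trees serves all convex functions at once.

We use the forecasts $\nu=\mu$ and $\nu=\mu_N$. Testing with the distance to $\Xi$ shows that $\GG_N$ is supported in $\Xi$ if $\nu=\mu_N$, and also on the event in (ii) if $\nu=\mu$. Whenever it is not supported in $\Xi$, we replace it by $\delta_\nu$. For a concave problem, $y_{\GG_N}$ then solves \eqref{dro} for every ambiguity set with
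\[
\GG_N\in\cP\subset\{\QQ:\GG_N\preceq\QQ\}.
\]
The set on the right is a subset of the distributions with mean $\nu$. It contains $\PP_N$ when $\nu=\mu_N$, and it contains $\PP$ with probability at least $1-\eta$ when $\nu=\mu$.

\section{Out-of-Sample Performance}\label{s:oos}
We can now state the main guarantee. In it, $\GG_N$ and MPC use the same forecast.

\begin{restatable}{theorem}{ThmThree}\label{t3}
There is an event of probability at least $1-\eta$, not depending on the control problem or the discount factor, on which the following inequalities hold at every initial state.
\begin{enumerate}
\item If $\nu=\mu$ and the problem is concave, then
\[
V_\PP\le\oV_{\GG_N}\le V_{\GG_N}\le\VM.
\]
\item If $\nu=\mu_N$ and the problem is $L$-concave, then
\[
\oV_{\GG_N}\le V_{\GG_N}+\frac{L|\mu_N-\mu|}{1-\beta}\qquad\text{and}\qquad\VS\le V_{\GG_N}\le\VM.
\]
\end{enumerate}
Furthermore, if the problem is $L$-concave and $\sigma^2=\PP|\xi-\mu|^2<\infty$, then for either forecast
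\[
\EE\bigl\|V_{\GG_N}-V_\PP\bigr\|_\infty+\EE\bigl\|\oV_{\GG_N}-V_\PP\bigr\|_\infty\le\frac{CL\sigma\Lambda^c}{1-\beta}\,N^{-r}.
\]
\end{restatable}

Theorem~2 of \citet{KPA} certifies the cost $\VM$ when the mean is known. Part (i) certifies a cost that is never larger and that, in the setting of the final estimate with $\eta=1/N$, converges to the optimal cost. Part (ii) drops the assumption that the mean is known. Its error term has expectation at most $L\sigma/((1-\beta)\sqrt N)$ in every dimension. No model with mean $\mu_N$, including that of MPC, has a smaller error term valid for all problems, because a one-state problem with a linear cost attains it.

A failure probability is unavoidable. Let $\Xi=\RR^m$, and suppose that a rule achieved $\oV_{\GG}\le V_{\GG}$ almost surely for every $\PP$ with mean $\mu$. The one-state problem with cost $-|\xi-\mu|$ would give $\GG|\xi-\mu|\le\PP|\xi-\mu|$. Any given sample has positive probability under distributions with mean $\mu$ for which the right side is arbitrarily small. So $\GG=\delta_\mu$, and the rule is MPC.

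When the cost-to-go is convex in the noise, the same model gives a lower bound on the optimal cost. This sharpens Corollary~2 of \citet{KPA}.

\begin{restatable}{corollary}{CorOne}\label{c1}
Suppose that $v_\GG(x,\cdot)$ is convex for every $x$ and every finitely supported model $\GG$. If $\nu=\mu$, then $\VM\le V_{\GG_N}\le V_\PP$ on the event of Theorem~\ref{t3}. If these functions are also $L$-Lipschitz and $\sigma<\infty$, the final estimate of Theorem~\ref{t3} holds.
\end{restatable}

\begin{example}
In the revenue problem of \citet[Section~5]{KPA}, a merchant with stock $x\in[0,x^1]$ sees a price $p\ge0$, sells down to $y\in[0,x]$, and pays for storing $y$. The cost is affine in $p$ with slope $-(x-y)$, so the problem is $x^1$-concave with $m=1$. Assumption~\ref{a} covers exponential and lognormal prices. If the mean price is known then, with probability at least $1-\eta$, the $\GG_N$ policy earns at least its predicted revenue, and hence at least the MPC prediction, for all discount factors at once. For $\eta=1/N$, fixed $\beta$ and finite variance, its expected loss is $O(N^{-1/2}\log^cN)$.
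\end{example}

\section{Contract Selection With Random Payoffs}\label{s:contract}
To see the limits of Theorem~\ref{t3}, consider a firm that signs a contract with terms $a\in[0,1]^K$ and volume $b\in[0,1]$ in the first stage, and pays $b\,g(a,\xi^t)$ in every later stage. In \eqref{soc}, take $\Xi=\BB$, $x=(s,b,a)\in[0,1]^{K+2}$, $x^1=0$, $\varphi=b\,g(a,\xi)$, and
\[
\cY(x)=\bigl\{\bigl(1,\;s(b,a)+(1-s)w\bigr):w\in[0,1]^{K+1}\bigr\}.
\]
The contract $(b,a)$ has expected cost $\frac{\beta}{1-\beta}\,b\,\PP g(a,\cdot)$. If $g$ is continuous, and concave and $1$-Lipschitz in $\xi$, the problem is $1$-concave.

MPC need not converge here. If $g=\frac12-|\xi|$ and $\PP$ is uniform on the unit sphere, then MPC with the true mean declines the contract, although the optimal cost is $-\beta/(2(1-\beta))$. The first proposition shows that the rate in Theorem~\ref{t3} is optimal up to logarithms, even with a known mean.

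\begin{restatable}{proposition}{PropOne}\label{p1}
For all $m$ and $N$ there is a $1$-concave contract problem with the following property. For every measurable rule that turns $N$ samples into a policy, there is a distribution $\PP$ on $\BB$ with mean zero under which the expected cost of the rule exceeds $V_\PP(x^1)$ by at least $C^{-1}\beta N^{-r}/(1-\beta)$.
\end{restatable}

The second shows that $\PP_N$ cannot take the place of $\GG_N$.

\begin{restatable}{proposition}{PropTwo}\label{p2}
Let $m\ge5$. For all large $N$ there are a $1$-concave contract problem and a distribution $\PP$ on $\BB$ with mean zero such that $V_\PP(x^1)=0$ and, with probability at least $1/2$,
\[
\VS(x^1)<0\qquad\text{and}\qquad\oV_{\mathrm S}(x^1)\ge\frac{\beta N^{-2/m}}{C(1-\beta)}.
\]
\end{restatable}

In this problem $\VM(x^1)\le0$, since $b=0$ is feasible. So on the event of Theorem~\ref{t3}, the $\GG_N$ policy is exactly optimal if $\nu=\mu$, and costs at most $|\mu_N|/(1-\beta)$ if $\nu=\mu_N$. The latter is of order $N^{-1/2}$, which is polynomially smaller than the loss of SDP.

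\section{Discussion}\label{s:disc}
The robustness that \citet{KPA} found in MPC comes from the convex order, and it does not require discarding the randomness in the samples. A slight contraction of the empirical distribution retains the guarantee and costs only logarithmic factors in the worst-case rate.

The result has several limitations. Theorem~\ref{t3} asks for concavity under all finitely supported models, whereas MPC needs it only under a point mass. It compares certified costs, and does not claim that the true cost of the $\GG_N$ policy is below that of MPC for each $N$. The constants depend on $m$ and have not been optimized, and for small $N$ the construction simply returns the MPC model. Finally, the last step of the construction mixes over a very large finite family of trees, so we make no claim of computational efficiency. We do not know whether the logarithmic factors can be removed, or whether an equally accurate model can be computed quickly.

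\appendix

\section{Proof of Theorem~\ref{t1}}
We use a comparison lemma, which is needed again in Appendix~\ref{app:t3}.

\begin{lemma}\label{l:comp}
Let $e(x)=\sup_{\QQ\in\cP}\QQ\,v_\GG(x,\cdot)-\GG\,v_\GG(x,\cdot)$.
\begin{enumerate}
\item $\inf e\le(1-\beta)(V_\cP-V_\GG)\le\sup e$. If $\cP=\{\PP\}$, the same bounds hold for $(1-\beta)(\oV_\GG-V_\GG)$, and $V_\PP\le\oV_\GG$.
\item Let every $v_\GG(x,\cdot)$ be concave. If $d^+=0$, then $e\le0$. If these functions are $L$-Lipschitz, then $-Ld^-\le e\le Ld^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $B_\cP V_\GG=V_\GG+e$, and iterating $B_\cP$ gives the first claim. Under $y_\GG$ we have $\varphi(x^t,x^{t+1},\xi^t)=v_\GG(x^t,\xi^t)-\beta V_\GG(x^{t+1})$. Since $\xi^t$ is independent of $x^t$, summing gives $\oV_\GG(x^1)-V_\GG(x^1)=\sum_t\beta^{t-1}\EE e(x^t)$ when $\cP=\{\PP\}$. Summing $\varphi(x^t,x^{t+1},\xi^t)\ge v_\PP(x^t,\xi^t)-\beta V_\PP(x^{t+1})$ in the same way shows that no policy costs less than $V_\PP$.

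(ii) Put $g=-v_\GG(x,\cdot)$ and $g_k(\xi)=\inf_{z\in\Xi}\{g(z)+k|\xi-z|\}$. For large $k$ we have $g_k/k\in\cF$, and $g_k\uparrow g$ on $\Xi$. So $\GG\preceq\QQ$ implies $\GG g\le\QQ g$ by monotone convergence. If $g$ is $L$-Lipschitz, then $f=g_L/L\in\cF$ and $g=Lf$ on $\Xi$. Hence $e(x)=L(\GG f-\inf_\QQ\QQ f)\in[-Ld^-,Ld^+]$.
\end{proof}

\ThmOne*
\begin{proof}
In (i), Lemma~\ref{l:comp} gives $e\le0$, and $\GG\in\cP$ gives $e\ge0$. So $V_\cP=V_\GG$ and $v_\cP=v_\GG$. Part (ii) is immediate from the lemma.

For (iii), take one state and $\varphi=-Lf(\xi)$ with $f\in\cF$. Then $(1-\beta)(V_\cP-V_\GG)=L(\GG f-\inf_\QQ\QQ f)$, whose supremum over $f$ is $Ld^+$ and whose infimum is $-Ld^-$. Also $v_\cP-v_\GG=\beta(V_\cP-V_\GG)$. Thus the bounds are sharp, and the equations agree for all problems if and only if $d^+=d^-=0$.

The condition $d^+=0$ says that $\GG\preceq\QQ$ for all $\QQ\in\cP$; assume it. If $\GG$ is in the closure of $\cP$, then $d^-=0$ because every $f\in\cF$ is Lipschitz. Conversely, let $d^-=0$ and put $\psi(\xi)=(1+|\xi|^2)^{1/2}\in\cF$. Choose $\QQ_k\in\cP$ with $\QQ_k\psi\to\GG\psi$. By the theorem of \citet{Str} there are $X\sim\GG$ and $Y_k\sim\QQ_k$ with $\EE[Y_k\mid X]=X$. Therefore
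\[
\EE\bigl[\psi(Y_k)-\psi(X)-\nabla\psi(X)\cdot(Y_k-X)\bigr]\to0.
\]
The integrand is nonnegative. By strict convexity it is bounded away from zero on $\{|X|\le R,\ |Y_k-X|\ge\tau\}$ for all $R,\tau>0$. So $Y_k-X\to0$ in probability and $\QQ_k\to\GG$ weakly. Since $\psi-|\cdot|$ is bounded and continuous, the first absolute moments converge too. This is convergence in the $1$-Wasserstein distance \citep[Theorem~6.9]{Vil}.
\end{proof}

\section{Proof of Theorem~\ref{t2}}
The proof rests on a geometric lemma and a concentration lemma. A \emph{quadratic set} is a set $\{q>0\}$ or $\{q\ge0\}$, where $q$ is a polynomial of degree at most two. Both lemmas use a standard counting fact \citep[Section~4.3]{Wai}: as $g$ ranges over a $d$-dimensional vector space of functions, the sets $\{g>0\}$ cut out at most $(n+1)^d$ subsets of any $n$ points.

The first lemma is a version for functions of coverings by Macbeath regions. The idea of counting such regions through a volume product is from \citet{AAFM}.

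\begin{lemma}\label{l:cells}
Let $f\in\cF$ and $J\ge1$. There are partitions $\Pi_1,\dots,\Pi_J$ of $\BB$, each refining the one before, with $|\Pi_j|\le CJ^c2^{jm/2}$. Each cell of $\Pi_j$ is an intersection of at most $CJ$ quadratic sets, and on it $f-e\le2^{-j}$ for some affine function $e$ that supports $f$ at a point of $\BB$.
\end{lemma}

\begin{proof}
\emph{Local norms.} Fix $\tau\in(0,1]$. Let $F=f+\frac12|\cdot|^2$, whose conjugate $F^*$ is finite, and put
\[
H_z(u)=F(z)+F^*(u)-z\cdot u,\qquad D_z=\{H_z\le\tau\},\qquad\|y\|_z=\frac1\tau\max_{u,u'\in D_z}(u-u')\cdot y.
\]
The function $H_z$ is convex and nonnegative, and vanishes exactly on $\partial F(z)$. The set $D_z$ is a convex body, so $\|\cdot\|_z$ is a norm. Let $E_z$ be its unit ball. Fix $u_0\in\partial F(z)$. By convexity,
\begin{equation}\label{dil}
\{H_z\le\lambda\tau\}\subset u_0+\lambda(D_z-u_0)\qquad(\lambda\ge1).
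\end{equation}
Hence $\|y\|_z$ is nonincreasing in $\tau$, and $|(u-u_0)\cdot y|\le\|y\|_z\max\{\tau,H_z(u)\}$ for all $u$.

Let $\|y\|_z\le\frac12$, and consider the identity
\[
H_{z+y}(u)=H_z(u)-(u-u_0)\cdot y+H_{z+y}(u_0).
\]
Taking $u\in\partial F(z+y)$ gives $H_{z+y}(u_0)\le\tau/2$. If $e$ supports $f$ at $z$ with slope $u_0-z$, this reads
\begin{equation}\label{flat}
(f-e)(z+y)+\tfrac12|y|^2\le\tau/2.
\end{equation}
The identity also shows that $H_{z+y}\le2\tau$ on $D_z$. On $D_{z+y}$ it shows that $H_z\le\tau+\frac12\max\{\tau,H_z\}$, so $H_z\le2\tau$ there. By \eqref{dil} at $z$ and at $z+y$,
\begin{equation}\label{slow}
\tfrac12\|\cdot\|_z\le\|\cdot\|_{z+y}\le2\|\cdot\|_z.
\end{equation}

\emph{Volumes.} By John's theorem, a translate of $D_z$ lies between $\mathcal E$ and $m\mathcal E$ for a centred ellipsoid $\mathcal E$. Then $E_z$ contains $\tau/(2m)$ times the polar of $\mathcal E$, so $\vol E_z\vol D_z\ge\tau^m/C$. If $|z|\le2$ and $u\in D_z$, then $u\cdot y\le F(z+y)-F(z)+\tau\le5$ for all unit vectors $y$, so $|u|\le5$. For fixed $u$, strong convexity puts $\{z:H_z(u)\le\tau\}$ in a ball of radius $\sqrt{2\tau}$. By Fubini's theorem,
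\begin{equation}\label{volint}
\int_{2\BB}\vol D_z\,dz\le C\tau^{m/2}.
\end{equation}

\emph{Covering.} Let $\kappa=1/(10\sqrt m)$, and consider points $z_k\in\BB$ for which the sets $z_k+\kappa E_{z_k}$ are disjoint. By \eqref{flat} these sets lie in $2\BB$. On the $k$th one, \eqref{slow} gives $\vol D_z\ge\tau^m/(C\vol E_{z_k})$. Each therefore contributes at least $\tau^m/C$ to \eqref{volint}, and there are at most $C\tau^{-m/2}$ of them. Take a maximal such family. For each $z\in\BB$, the set $z+\kappa E_z$ meets some $z_k+\kappa E_{z_k}$. By \eqref{slow} the norms at $z$ and $z_k$ differ by a factor of at most $4$, so $z\in z_k+5\kappa E_{z_k}$. John's theorem for symmetric bodies gives an ellipsoid $U_k$ with
\[
z_k+5\kappa E_{z_k}\subset U_k\subset z_k+\tfrac12E_{z_k}.
\]
These ellipsoids cover $\BB$, and \eqref{flat} applies on each. For $\tau=2^{-j}$ we call them the ellipsoids of level $j$.

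\emph{Nesting.} Let $U$ have level $j$ and centre $z$. Suppose that it meets an ellipsoid of level $i\le j$ with centre $z'$, and use the norms for $\tau=2^{-i}$. Since the norms decrease with $\tau$, we still have $U\subset z+\frac12E_z$. So the norms at $z$ and $z'$ differ by a factor of at most $4$, and $\|z'-z\|_z\le\frac52$. Thus $z'+\kappa E_{z'}$ lies in $z+3E_z$ and has volume at least $(\kappa/4)^m\vol E_z$. By disjointness, $U$ meets at most $C$ ellipsoids of level $i$.

Let $\Pi_j$ be the partition of $\BB$ generated by all ellipsoids of levels $1,\dots,j$. Each cell lies in some $U$ of level $j$ and is determined by membership in the at most $Cj$ of these ellipsoids that meet $U$. Apply the counting fact to linear functionals on the space of quadratic polynomials, with the polynomials defining these ellipsoids as the points. It shows that $U$ contains at most $(Cj)^c$ cells.
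\end{proof}

\begin{lemma}\label{l:vc}
Let $k\ge1$, $d=\binom{m+3}{3}$ and $\Gamma=4\log\bigl(8(2N+1)^{d(k+1)}/\eta\bigr)$. With probability at least $1-\eta$,
\begin{equation}\label{conc}
N|\PP h-\PP_Nh|\le\Gamma\Bigl[\Bigl(\sum_{i=1}^Nh(\xi_i)^2\Bigr)^{1/2}+\sup h\Bigr]
\end{equation}
for every bounded $h=p_+\one_S$, where $p$ is a polynomial of degree at most three and $S$ is an intersection of at most $k$ quadratic sets.
\end{lemma}

\begin{proof}
By the counting fact, the sets $T=S\cap\{p>t\}$ cut out at most $s=(2N+1)^{d(k+1)}$ subsets of any $2N$ points. The relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL} state that, with $\gamma=4\log(8s/\eta)/N$, each of
\[
\PP(T)-\PP_N(T)\le\sqrt{\gamma\PP(T)},\qquad\PP_N(T)-\PP(T)\le\sqrt{\gamma\PP_N(T)}
\]
holds for all $T$ with probability at least $1-\eta/2$. Together they give $|\PP(T)-\PP_N(T)|\le\sqrt{\gamma\PP_N(T)}+\gamma$. With $n(t)=\#\{i:h(\xi_i)>t\}$, we obtain $|N\PP(h>t)-n(t)|\le\sqrt{\Gamma n(t)}+\Gamma$ for $t>0$. Integrate over $0<t<\sup h$. If $h_1\ge\dots\ge h_N$ are the ordered values $h(\xi_i)$, then
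\[
\int_0^\infty\sqrt{n(t)}\,dt=\sum_ih_i\bigl(\sqrt i-\sqrt{i-1}\bigr)\le\sum_i\frac{h_i}{\sqrt i}\le\Bigl((1+\log N)\sum_ih_i^2\Bigr)^{1/2}.
\]
Since $1+\log N\le\Gamma$, this proves \eqref{conc}.
\end{proof}

\ThmTwo*
\begin{proof}
If $\sigma_N=0$, take $\GG_N=\delta_\nu$. Otherwise translate and rescale so that $\nu=0$ and $\sigma_N=1$. The class of functions in Lemma~\ref{l:vc} is invariant under such maps, so its event is unchanged. Now $|\mu_N|\le\PP_N|\xi|\le1$ and $|\xi_i|\le\sqrt N$. Let $J=\lceil\log_2N\rceil$. The shells $Z_0=\BB$ and $Z_s=2^s\BB\setminus2^{s-1}\BB$, $1\le s\le J$, contain all the samples. If $Z_s$ contains $n_s$ of them, then $n_s\le4^{1-s}N$ by Markov's inequality. Since $1-r\ge\frac12$,
\begin{equation}\label{shell}
2^sn_s^{1-r}\le2N^{1-r}.
\end{equation}
Let $\cF_0=\{f\in\cF:f(0)=0\}$. Steps 1--4 construct a distribution $\GG^f$ for each $f\in\cF_0$. Step~5 shows that it satisfies the one-sided bounds for all convex functions, and Step~6 shows that it is accurate for $f$. Step~7 mixes these distributions.

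\medskip\noindent\emph{Step 1: the tree.}
For each $s$, apply Lemma~\ref{l:cells} to $z\mapsto2^{-s}f(2^sz)$, dilate the cells by $2^s$, and intersect them with $Z_s$. Each resulting cell $A$ of level $j$ that contains $n_A\ge1$ samples is a \emph{node of type $(s,j)$}. Its parent $A^-$ is the node of type $(s,j-1)$ containing it, or a root $o$ if $j=1$. The number $K$ of nodes, including the root, is at most $1+NJ\le N^2$. Let $e_A$ be the supporting affine function of $f$ obtained from the lemma, and let $e_o$ support $f$ at $0$. On a node $A$ of type $(s,j)$,
\begin{equation}\label{gaps}
0\le f-e_A\le2^{s-j},\qquad0\le f-e_{A^-}\le4\cdot2^{s-j}.
\end{equation}
All points of support have norm at most $2^J\le2N$, so $e_A(0)\ge-4N$.

Each set $S_A$ defined below is a cell intersected with at most $J+2$ quadratic sets. Fix $k\le CJ$ large enough for Lemma~\ref{l:vc} to cover all such sets, so that $\Gamma\le C\Lambda^2$. Let $\Omega$ be the event of that lemma. It depends on neither $f$ nor $\nu$. Put
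\[
T=\lceil16\Gamma^2\rceil,\qquad\varepsilon=N^{-2},\qquad\zeta=\frac1{4(m+1)\Gamma N^7},\qquad\theta_A=\frac1{(8\Gamma J)^2\sqrt{n_A}}.
\]

\medskip\noindent\emph{Step 2: trimming at the root.}
Write $\hat z=(1,z)\in\RR^{m+1}$. Repeat the following $T$ times, or until no samples remain. Among the remaining vectors $\hat\xi_i$, choose a basis of their span with maximal volume, and set it aside. (This is a barycentric spanner in the sense of \citealp{AK}.) Let $I$ index the remaining samples, and define
\[
M=\sum_{i\in I}\hat\xi_i\hat\xi_i^\top,\qquad S_o=\{z:\hat z\in\operatorname{range}M,\ \hat z^\top M^+\hat z\le1\},
\]
where $M^+$ is the pseudoinverse. The set $S_o$ is an intersection of two quadratic sets. It contains $\xi_i$ for $i\in I$, so it omits at most $(m+1)T$ samples. For $z\in S_o$ we have $\hat z\hat z^\top\le M$ in the semidefinite order.

For an affine function $\ell(z)=\alpha\cdot\hat z$, put $\|\ell\|_M=(\alpha^\top M\alpha)^{1/2}$. We claim that on $\Omega$,
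\begin{equation}\label{root}
\|\ell\|_M\le(m+1)N^{3/2}\,\PP|\ell|.
\end{equation}
We may assume that $I\ne\emptyset$. Let $b=\max_{i\in I}|\ell(\xi_i)|$. By Cramer's rule, each $\hat\xi_i$ with $i\in I$ has coefficients in $[-1,1]$ in each of the $T$ bases. So the quadratic set $S=\{\ell^2\ge b^2/(m+1)^2\}$ contains $n\ge T$ samples. By \eqref{conc}, $N\PP(S)\ge n-2\Gamma\sqrt n\ge n/2\ge1$. Hence $\PP|\ell|\ge b/((m+1)N)$, while $\|\ell\|_M\le\sqrt N\,b$.

\medskip\noindent\emph{Step 3: trimming at the other nodes.}
We work down the tree, removing outliers in the manner of \citet{DV}. At a node $A\ne o$, start with $I_A=\{i:\xi_i\in A\cap S_{A^-}\}$, and put
\[
M_A=\zeta^2M+\sum_{i\in I_A}\hat\xi_i\hat\xi_i^\top,\qquad q_A(z)=\hat z^\top M_A^+\hat z.
\]
While some $i\in I_A$ has $q_A(\xi_i)>\theta_A$, delete one such index and update $M_A$ and $q_A$. Throughout, $\zeta^2M\le M_A\le(\zeta^2+N)M$. A deletion multiplies the determinant of $M_A$ on $\operatorname{range}M$ by $1-q_A(\xi_i)\le\exp(-\theta_A)$. So the number $k_A$ of deletions satisfies
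\begin{equation}\label{del}
k_A\le(m+1)\theta_A^{-1}\log(1+N/\zeta^2)\le C\Lambda^c\sqrt{n_A}.
\end{equation}
With the final $q_A$, let $S_A=A\cap S_{A^-}\cap\{q_A\le\theta_A\}$. Deletions only increase $q_A$, so $I_A=\{i:\xi_i\in S_A\}$. Taking a trace gives $\sum_{i\in I_A}q_A(\xi_i)\le m+1$.

For $\ell=\alpha\cdot\hat z$, put $\|\ell\|_A=(\alpha^\top M_A\alpha)^{1/2}$. The Cauchy--Schwarz inequality gives $|\ell|\le\sqrt{q_A}\,\|\ell\|_A\le\|\ell\|_A$ on $S_A$. Also $\zeta\|\ell\|_M\le\|\ell\|_A$. Using these bounds on one factor of each term of $\|\ell\|_A^2=\sum_{i\in I_A}\ell(\xi_i)^2+\zeta^2\|\ell\|_M^2$ yields
\begin{equation}\label{lev}
\|\ell\|_A\le\sum_{i\in I_A}\sqrt{q_A(\xi_i)}\,|\ell(\xi_i)|+\zeta\|\ell\|_M.
\end{equation}

\medskip\noindent\emph{Step 4: the distribution $\GG^f$.}
Put $w_o=0$ and $u_o=t_o=1$. For $A\ne o$ define
\[
w_A=\frac1{4J}\Bigl(\frac1{\sqrt{n_A}}+\frac{q_A}{\theta_A}\Bigr),\qquad u_A=u_{A^-}-2w_A,\qquad t_A=(u_{A^-}-w_A)\one_{S_A}.
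\]
Here $w_A$ and $u_A$ are quadratic polynomials. The arithmetic--geometric mean inequality and the bounds on $q_A$ give
\begin{equation}\label{w}
4\Gamma\sqrt{q_A}\le w_A\le\frac1{2J}\ \text{ on }S_A,\qquad\sum_{i\in I_A}w_A(\xi_i)\le C\Lambda^c\sqrt{n_A}.
\end{equation}
The tree has depth $J$, so $0\le u_A\le u_{A^-}\le1$ on $S_A$. For every node let $a_A=t_A-\sum_{A'}t_{A'}$, the sum being over the children of $A$. Then $a_A=w_A+w_{A'}$ on the set $S_{A'}$ of a child, and $a_A=t_A\in[0,1]$ elsewhere. Thus $a_A\ge0$ and $\sum_Aa_A=1$. Define $\GG^f=\sum_A\pi_A\delta_{z_A}$ by
\[
\pi_A=(1-\varepsilon)\PP_Na_A+\frac\varepsilon K,\qquad\pi_Az_A=(1-\varepsilon)\bigl(\PP_N[a_A\xi]-\one\{A=o\}\mu_N\bigr).
\]
This is a probability distribution with mean zero, and $|z_A|\le2K/\varepsilon\le2N^4$.

Let $\ell_A$ be any affine functions, and put $d_A=\ell_A-\ell_{A^-}$ for $A\ne o$. Since $\sum_Aa_A\ell_A=\ell_o+\sum_{A\ne o}t_Ad_A$, we have two expressions:
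\begin{align}
\sum_A\pi_A\ell_A(z_A)&=(1-\varepsilon)\Bigl(\PP_N\Bigl[\sum_Aa_A\ell_A\Bigr]+\ell_o(0)-\ell_o(\mu_N)\Bigr)+\frac\varepsilon K\sum_A\ell_A(0)\label{id1}\\
&=(1-\varepsilon)\Bigl(\ell_o(0)+\sum_{A\ne o}\PP_N[t_Ad_A]\Bigr)+\frac\varepsilon K\sum_A\ell_A(0).\label{id2}
\end{align}

\medskip\noindent\emph{Step 5: the one-sided bounds.}
Let $g\in\cF$ be arbitrary, and let $\ell_A$ support $g$ at $z_A$. Each $\ell_A$ is $1$-Lipschitz, and the left side of \eqref{id1} equals $\GG^fg$. Since $\ell_A\le g$ and $g(0)\le\PP_Ng+|\mu_N|$, equation \eqref{id1} gives
\begin{equation}\label{safe1}
\GG^fg\le\PP_Ng+|\mu_N|.
\end{equation}

Now suppose that $\Omega$ occurs. For $A\ne o$ put
\[
h_A=t_Ad_A+w_A|d_A|\one_{S_A}=(u_{A^-}d_A)_+\one_{S_A}-(-u_Ad_A)_+\one_{S_A}.
\]
We claim that
\begin{equation}\label{minor}
g\ge\ell_o+\sum_{A\ne o}h_A\quad\text{on }\RR^m.
\end{equation}
Indeed, the nodes $A\ne o$ with $z\in S_A$ form a possibly empty path $A_1,\dots,A_p$ below $A_0=o$. We have $h_{A_j}(z)=\lambda_jd_{A_j}(z)$ with $\lambda_j\in\{u_{A_{j-1}}(z),u_{A_j}(z)\}$. Hence $1\ge\lambda_1\ge\dots\ge\lambda_p\ge0$, and the right side of \eqref{minor} at $z$ is a convex combination of the numbers $\ell_{A_j}(z)\le g(z)$.

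Each of the two terms in the second expression for $h_A$ is covered by Lemma~\ref{l:vc} and is at most $|d_A|\one_{S_A}$. So \eqref{conc}, \eqref{lev} and \eqref{w} give
\[
N|\PP h_A-\PP_Nh_A|\le4\Gamma\|d_A\|_A\le N\PP_N\bigl[w_A|d_A|\one_{S_A}\bigr]+4\Gamma\zeta\|d_A\|_M.
\]
Let $W=\sum_A\PP(g-\ell_A)\ge0$. Since $|d_A|\le(g-\ell_A)+(g-\ell_{A^-})$, we have $\PP|d_A|\le W$. By \eqref{root} and the choice of $\zeta$,
\[
\PP h_A\ge\PP_N[t_Ad_A]-N^{-6}W\ge\PP_N[t_Ad_A]-\varepsilon W/K^2.
\]
Integrating \eqref{minor}, and separately rewriting the definition of $W$, we obtain
\[
\PP g\ge\ell_o(\mu)+\sum_{A\ne o}\PP_N[t_Ad_A]-\frac{\varepsilon W}K,\qquad\PP g=\frac1K\sum_A\ell_A(\mu)+\frac WK.
\]
Add these with weights $1-\varepsilon$ and $\varepsilon$. The total coefficient of $W$ is nonnegative. The remaining terms are those of \eqref{id2} with each $\ell_A(0)$ replaced by $\ell_A(\mu)$. Therefore
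\begin{equation}\label{safe2}
\GG^fg\le\PP g+|\mu|\qquad\text{on }\Omega.
\end{equation}

\medskip\noindent\emph{Step 6: accuracy for $f$.}
Let $R=\sum_i\sum_Aa_A(\xi_i)(f-e_A)(\xi_i)$. A sample outside $S_o$ has all its weight at the root and contributes at most $2\sqrt N$. Consider a sample $\xi_i\in S_o\cap Z_s$ with path $A_0,\dots,A_p$. It has weight $w_{A_j}(\xi_i)+w_{A_{j+1}}(\xi_i)$ at $A_j$ for $j<p$, and weight at most $1$ at $A_p$. By \eqref{gaps}, the nodes before $A_p$ contribute at most $5\sum_{j=1}^p2^{s-j}w_{A_j}(\xi_i)$. If $p<J$, the sample was deleted at a node of type $(s,p+1)$, and $A_p$ contributes at most $4\cdot2^{s-p-1}$. If $p=J$, then $A_p$ contributes at most $2^{s-J}\le(1+2|\xi_i|)/N$. Summing over the samples and using \eqref{del} and \eqref{w},
\[
R\le2(m+1)T\sqrt N+3+C\Lambda^c\sum_{s=0}^J\sum_{j=1}^J2^{s-j}\sum_{A\text{ of type }(s,j)}\sqrt{n_A}.
\]
By Lemma~\ref{l:cells} and the Cauchy--Schwarz inequality, the inner sum is at most
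\[
CJ^c\min\bigl\{n_s,\;2^{jm/4}\sqrt{n_s}\bigr\}\le CJ^c\,2^jn_s^{1-r}.
\]
For $m\le4$ the last inequality uses the second entry of the minimum. For $m>4$ it uses the geometric mean of the entries with weights $1-4/m$ and $4/m$. Now \eqref{shell} gives $R\le C\Lambda^cN^{1-r}$. Apply \eqref{id1} with $\ell_A=e_A\le f$. Since $e_A(0)\ge-4N$ and $|\PP_Nf|\le1$,
\begin{equation}\label{acc}
\PP_Nf-\GG^ff\le|\mu_N|+\frac{R+5}N\le|\mu_N|+C\Lambda^cN^{-r}=:\rho.
\end{equation}

\medskip\noindent\emph{Step 7: mixing.}
By the Arzel\`a--Ascoli theorem, there are $f_1,\dots,f_n\in\cF_0$ such that every $f\in\cF_0$ is within $1/N$ of one of them on $2N^4\BB$. This ball contains all samples and all atoms. By \eqref{acc}, the bounded convex set
\[
\bigl\{(\PP_Nf-\GG^{f_i}f)_{i=1}^n:f\in\cF_0\bigr\}
\]
is disjoint from the open orthant $(\rho+2/N,\infty)^n$. Separating them gives a probability vector $\lambda$ with $\Delta(\PP_N,\sum_i\lambda_i\GG^{f_i})\le\rho+2/N$. Some rational probability vector therefore achieves $\rho+3/N$. Take the first such vector in a fixed enumeration, and let $\GG_N$ be the corresponding mixture. The functions $f_i$ and their partitions are fixed before sampling. If all ties are broken by index, the rule is Borel.

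The mixture has mean zero and satisfies the second bound in (i). It inherits \eqref{safe1} and, on $\Omega$, \eqref{safe2}. So $\Delta(\GG_N,\PP_N)\le|\mu_N|$, and $\Delta(\GG_N,\PP)\le|\mu|$ on $\Omega$. Linear functions give equality in both. Undoing the normalization completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{t3} and Corollary~\ref{c1}}\label{app:t3}
We need a standard estimate for the empirical distribution.

\begin{lemma}\label{l:emp}
If $\sigma^2=\PP|\xi-\mu|^2<\infty$, then $\EE\Delta(\PP,\PP_N)+\EE\Delta(\PP_N,\PP)\le C\sigma N^{-r}\log^2N$.
\end{lemma}

\begin{proof}
Take $\mu=0$. By symmetrization, each expectation is at most $\frac2N\EE\sup_{f\in\cF_0}\sum_i\epsilon_if(\xi_i)$, where the $\epsilon_i$ are independent uniform signs. By \citet{Bro}, the class $\cF_0$ has a $\tau$-net in the sup norm on $\BB$ with at most $\exp(C\tau^{-m/2})$ elements. For $n$ fixed points $z_i\in\BB$, Dudley's entropy bound \citep[Section~5.3]{Wai} then gives
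\[
\EE\sup_{f\in\cF_0}\sum_{i=1}^n\epsilon_if(z_i)\le C\inf_{0<\alpha\le1}\Bigl(n\alpha+\sqrt n\int_\alpha^1\tau^{-m/4}d\tau\Bigr)\le Cn^{1-r}\log(n+1).
\]
Condition on the samples, let $\sigma_N^2=\PP_N|\xi|^2$, and apply this bound after rescaling to the samples in each shell $\sigma_NZ_s$. By \eqref{shell}, the sum over the shells is at most $C\sigma_NN^{1-r}\log^2N$. Finally, $\EE\sigma_N\le\sigma$.
\end{proof}

\ThmThree*
\begin{proof}
Take the event of Theorem~\ref{t2}(ii), and apply Lemma~\ref{l:comp} with $\GG=\GG_N$. For $\cP=\{\delta_\nu\}$, Jensen's inequality gives $e\ge0$, so $V_{\GG_N}\le\VM$. For $\cP=\{\PP\}$ and $\nu=\mu$ we have $d^+=0$, which gives the rest of (i). For $\nu=\mu_N$ we have $d^+=|\mu_N-\mu|$ when $\cP=\{\PP\}$, and $d^+=0$ when $\cP=\{\PP_N\}$. This gives (ii).

For every sample, Lemma~\ref{l:comp} bounds each of the two norms in the final estimate by $LD/(1-\beta)$, where $D=\Delta(\GG_N,\PP)+\Delta(\PP,\GG_N)$. If $\GG_N$ was replaced by $\delta_\mu$, which has probability at most $1/N$, then $D\le\sigma$. Otherwise Theorem~\ref{t2}(i) gives
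\[
D\le\Delta(\PP_N,\PP)+\Delta(\PP,\PP_N)+2|\nu-\mu_N|+C\sigma_N\Lambda^cN^{-r}.
\]
For either forecast, $\EE|\nu-\mu_N|\le\sigma/\sqrt N$ and $\EE\sigma_N\le\sigma$. Lemma~\ref{l:emp} completes the proof.
\end{proof}

\CorOne*
\begin{proof}
Apply the proof of Lemma~\ref{l:comp}(ii) to $g=v_{\GG_N}(x,\cdot)$. For $\cP=\{\QQ\}$ it gives $e\ge0$ if $\GG_N\preceq\QQ$, and $e\le0$ if $\QQ\preceq\GG_N$. In the Lipschitz case it gives $-L\Delta(\GG_N,\QQ)\le e\le L\Delta(\QQ,\GG_N)$. The preceding proof now applies with $\QQ=\PP$ and $\QQ=\delta_\mu$.
\end{proof}

\section{Proof of Propositions~\ref{p1} and~\ref{p2}}
Both proofs use the usual perturbations of a paraboloid. Given $K$, put $h=K^{-1/m}/4$. A maximal $h$-separated subset of a ball of radius $\frac14$ has at least $K$ points, because the balls of radius $h$ about its points cover that ball. Choose such points $z_1,\dots,z_K$ in the ball of radius $\frac14$ about $(\frac34,0,\dots,0)$. The $2K$ points $\pm z_i$ lie in $\BB$ and are $h$-separated. For a constant $\kappa$ define
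\[
g(a,\xi)=\kappa+\frac{3h^2}{4K}\sum_{i=1}^Ka_i-\max_{1\le i\le K}\Bigl\{|z_i\cdot\xi|-\frac{|z_i|^2}2+\frac{h^2a_i}2\Bigr\}.
\]
This function is concave and $1$-Lipschitz in $\xi$. By separation, the maximum at $\xi=\pm z_i$ is attained by the index $i$. So if $\QQ$ gives total mass $p_i$ to $\{z_i,-z_i\}$, with $\sum_ip_i=1$, then
\begin{equation}\label{cost}
\QQ g(a,\cdot)=\kappa-\frac12\QQ|\xi|^2+\frac{h^2}2\sum_ia_i\Bigl(\frac3{2K}-p_i\Bigr).
\end{equation}
Each true distribution below splits $p_i$ equally between $z_i$ and $-z_i$, and so has mean zero.

\PropOne*
\begin{proof}
Take $\kappa=-1$. Then \eqref{cost} is negative, so raising $b$ to $1$ can only help, and we may assume that $b=1$. The contract is chosen after $N+1$ observations, including $\xi^1$.

For $m\ge4$ we use Assouad's method with $K=4(N+1)$. Group the indices into $K/2$ pairs. In each pair, independently and uniformly select one index $i$. Give it $p_i=2/K$, and give the other index $i'$ mass zero. By \eqref{cost}, the excess cost per stage is at least
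\[
\frac{h^2}{4K}\sum_{\text{pairs}}(1-a_i+a_{i'}).
\]
Each term is nonnegative. At least $K/4$ pairs are not observed. Given the observations, the selection in such a pair is still uniform, so its term has conditional mean $1$. The average excess is thus at least $h^2/16\ge N^{-2/m}/C$, and some selection attains at least this average.

For $m\le3$ take $K=2$ and $p_1=\frac34\pm\tau$, with $\tau=1/(8\sqrt{N+1})$. The excess per stage is at least $\frac12h^2\tau(1-a_1)$ in the first case and $\frac12h^2\tau a_1$ in the second. The relative entropy of the first distribution with respect to the second is at most their $\chi^2$-divergence, which is at most $22\tau^2$. By Pinsker's inequality, the laws of the $N+1$ observations are within $\frac12$ in total variation. So one of the two expected excesses is at least $h^2\tau/8\ge N^{-1/2}/C$. In both cases, multiply by $\beta/(1-\beta)$.
\end{proof}

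\PropTwo*
\begin{proof}
Take $K=4(N+1)$, $p_i=1/K$ and $\kappa=\frac12\PP|\xi|^2$. Then $\PP g(a,\cdot)=\frac{h^2}{4K}\sum_ia_i\ge0$, so $V_\PP(x^1)=0$. Let $D$ be the number of distinct indices among the samples. We have $\EE[N-D]\le N^2/(2K)\le N/8$, so $D\ge N/2$ with probability at least $\frac34$. By Chebyshev's inequality, $\kappa-\frac12\PP_N|\xi|^2\le h^2/4$ except with probability at most $1/(Nh^4)$. This tends to zero because $m\ge5$. For large $N$, both events hold with probability at least $\frac12$.

Since $1/N>3/(2K)$, formula \eqref{cost} with $\QQ=\PP_N$ has a unique minimizer. It sets $a_i=1$ on the sampled indices and $a_i=0$ elsewhere. As $D\le K/4$, on the two events the minimum is at most
\[
\frac{h^2}4+\frac{h^2}2\Bigl(\frac{3D}{2K}-1\Bigr)\le-\frac{h^2}{16}.
\]
So SDP chooses $b=1$ and predicts a negative cost. Its true cost per stage is $h^2D/(4K)\ge h^2/64$.
\end{proof}

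\end{document}
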